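# The Minimax Price of Excluding Instruments by Unsigned Balance Measures in a Gaussian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcome-adjusted balance measures remove instruments from a generalized propensity score (GPS) model by using the sizes, but not the signs, of covariate-outcome associations. We determine what this costs in a Gaussian model with linear outcomes, covariates that are independent within treatment levels, and $d\le\sqrt N$ optional covariates. Suppose that a rule misses the optimal model with probability about $e^{-L}$ when the nonzero outcome coefficients are bounded away from zero, where $L\to\infty$ and $L=o(N)$. Among rules that ignore the signs of the least squares coefficients, we find the smallest worst-case mean squared error (with loss capped at one), including its leading constant. For diffuse covariate imbalances it is governed by their $\ell_{4/3}$ norm, whereas signed rules attain the $\ell_2$ norm. With $d$ equally imbalanced covariates and $L=o(d)$, ignoring signs multiplies the minimax risk by $\sqrt{d/L}$. The lower bounds allow any estimator computed from the selected covariates. Explicit rules attain them when followed by regression adjustment or, under a monotonicity condition, by matching on the true GPS.

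## 1 Introduction

Matching on the propensity score (Rosenbaum and Rubin, 1983), or on its multi-level version (Imbens, 2000; Yang et al., 2016), requires a choice of covariates. Instruments predict treatment but not the outcome, and adjusting for them tends to increase variance (Brookhart et al., 2006; Rotnitzky and Smucler, 2020). Several methods therefore weight each covariate by the strength of its association with the outcome (Caruana et al., 2015; Shortreed and Ertefaie, 2017; Tang et al., 2023). Zhao and Yang (2021) build such weights into an outcome-adjusted balance measure (OABM). For a fixed distribution, they show that it selects exactly the outcome-related covariates with probability tending to one, and they deduce root-$N$ normality of the matching estimator.

Consistent selection is known to have a cost. A weak confounder resembles an instrument, so the worst-case mean squared error multiplied by $N$ diverges (Yang, 2005; Leeb and Pötscher, 2008). Belloni et al. (2014) and Moosavi et al. (2023) discuss the consequences for causal inference. Brown and Low (1996) quantify the price of superefficiency, Armstrong et al. (2025) find the best compromise between a restricted and an unrestricted estimator, and Armstrong et al. (2020) treat many weak controls under a known norm bound. These bounds do not distinguish unsigned measures from other rules. They leave open whether better weights could make the OABM optimal.

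We show that with many instruments they cannot. Let $b$ be the vector of population covariate imbalances at treatment level $w$, let $\pi_w$ be the probability of that level, and let $\sigma^2$ be the error variance. In the Gaussian model of Section 2, at misselection probability about $e^{-L}$, the minimax risk is asymptotic to

$$
\frac{\sigma^2}{\pi_wN}\,2L\|b\|_2^2\quad\text{for all rules},\qquad
\frac{\sigma^2}{\pi_wN}\,J(b,L)^2\quad\text{for sign-blind rules}.
$$

Here $J$ is an explicit norm in $b$, and $J(b,L)^2\sim2\sqrt L\,\|b\|_{4/3}^2$ when $b$ is diffuse. The first expression is of the Brown–Low type and serves as a benchmark. The second is our main result. We also show that with just one optional covariate, where signs cost nothing to first order, the OABM misses the optimal risk by a power of $N$.

The proof uses the sign-symmetric mixtures and extremal problems of Gaussian detection theory (Ingster and Suslina, 2003). The exponent $4/3$ has the same origin as the $2/3$ norm in identity testing (Valiant and Valiant, 2017). To our knowledge, the resulting limit on covariate selection is new.

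Section 2 gives the setup and Section 3 describes the selection rules. Section 4 states the main results, Section 5 examines the OABM itself, and Section 6 discusses limitations. Proofs are in the Supplementary Material.

## 2 Background

### 2.1 Setup

Let $W\in\{1,\dots,T\}$ be the treatment. Fix a level $w$ and put $D=1\{W=w\}$. As in Zhao and Yang (2021), the target $\mu=\mathbb E\,Y(w)$ is estimated one level at a time. We observe $N$ independent copies of $(X,W,DY)$, where $Y=Y(W)$ and $X=(X^{(0)},\dots,X^{(d)})$. Every candidate model contains $X^{(0)}$, and the other covariates are optional.

The quantities $T$, $\pi_v$, $\sigma>0$, $c_0\in(0,1]$ and $C_0$ are fixed. Everything else may depend on $N$.

**Assumption 1 (Covariates).** We have $1\le d\le\sqrt N$, $\mathbb P(W=v)=\pi_v>0$, and $X\mid W=v\sim\mathcal N(a_v,I)$ with $\|a_v\|_2\le C_0$. With $b_j=a_{w,j}-\mathbb EX^{(j)}$, the vector $b=(b_1,\dots,b_d)$ satisfies $\|b\|_2\ge c_0$.

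**Assumption 2 (Outcome).** We have $Y(w)=\alpha+\theta^{\mathrm T}(X-a_w)+e$, where $\alpha\in\mathbb R$, $\|\theta\|_2\le2$, and $e\sim\mathcal N(0,\sigma^2)$ is independent of $(X,W)$.

Normal discriminant models are a classical setting for matching (Rubin and Thomas, 1992). For every $S\subset\{1,\dots,d\}$, the GPS $p_S=p(w\mid X^{(0)},X^S)$ is exactly multinomial logit, so no candidate has the wrong functional form. A predictor of treatment is an instrument if $\theta_j=0$ and a confounder otherwise. The optimal model in the sense of Zhao and Yang is $S(\theta)=\{j\ge1:\theta_j\ne0\}$.

### 2.2 Estimation after selection

For each $S$, let $\hat\mu_S$ be an estimator computed from $(X_i^{(0)},X_i^S,W_i,D_iY_i)_{i\le N}$. The main example is GPS matching. Each unit is matched, with replacement, to the level-$w$ unit with the nearest true or fitted value of $p_S$. If $k_i$ counts the uses of unit $i$, including its match to itself, then $\hat\mu_S=N^{-1}\sum_iD_ik_iY_i$.

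The worst-case risk of a selection rule $\hat S$ is

$$
R(\hat S)=\sup_{\alpha,\theta}\mathbb E\min\{(\hat\mu_{\hat S}-\mu)^2,1\}.
$$

Lower bounds for $R$ also hold for the uncapped mean squared error. They require nothing further of $\hat\mu_S$. The upper bounds use the following condition.

**Assumption 3 (Root-$N$ accuracy of valid models).** We have $\mathbb E\min\{(\hat\mu_S-\mu)^2,1\}\le C/N$, uniformly over $\alpha$, $\theta$, $S\supset S(\theta)$, and error variances in $[0,\sigma^2+4]$.

**Lemma 1.** *Under Assumptions 1 and 2, least squares regression adjustment satisfies Assumption 3. So does matching on the true $p_S$, provided that $a_{v,0}-a_{w,0}\ge c_0$ for all $v\ne w$.*

## 3 Model Selection

### 3.1 Sign-blind rules

Regress $Y$ on an intercept and all covariates among the $N_w$ units at level $w$. Let $\hat\theta$ be the slopes and $\hat\sigma^2$ the residual variance. We call $(X_i,W_i)_{i\le N}$ the design.

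**Definition 1 (Sign-blind rule).** A possibly randomized rule is *sign-blind* if it depends on the data only through the design, the regression residuals, and $|\hat\theta_0|,\dots,|\hat\theta_d|$.

Let $B_j^S=N^{-1}\sum_i(D_ik_i-1)X_i^{(j)}$ be the imbalance left by matching on model $S$. The least squares version of the OABM is

$$
\mathtt{OABM}(S)=\sum_{j\in\{0\}\cup S}\frac{|B_j^S|}{|\hat\theta_j|}+N^{1/3}\sum_{j\notin\{0\}\cup S}|\hat\theta_j|\,|B_j^S|. \tag{1}
$$

Its minimizer is sign-blind. This remains true with any other weights built from the $|\hat\theta_j|$ and any other measure of covariate imbalance. The sets selected by the weighted balance measure and by the outcome-adaptive lasso are also sign-blind when their weights come from the level-$w$ regression.

Let $\Theta_0$ consist of the parameters for which $|\theta_0|\ge c_0$ and each other $\theta_j$ is either zero or at least $c_0$ in absolute value. Throughout, $L\to\infty$ and $L=o(N)$.

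**Definition 2 (Error exponent).** A rule has *error exponent* $L$ if

$$
\sup_{\Theta_0}\mathbb P\{\hat S\ne S(\theta)\}\le e^{-(1-o(1))L}.
$$

### 3.2 A norm on imbalances

Let $Z$ be standard normal, and define

$$
f_g(y)=\log\cosh(gy)-g^2/2,\qquad \kappa(g)=\mathbb Ef_g(g+Z).
$$

Thus $f_g$ is the log likelihood ratio of $|g+Z|$ against $|Z|$, and $\kappa(g)$ is the corresponding Kullback–Leibler divergence. Put $K(h)=\sum_j\kappa(h_j)$ and

$$
J(b,L)=\max\{b^{\mathrm T}h:K(h)\le L\}. \tag{2}
$$

Let $g(b,L)$ be the vector of absolute values of a maximizer, with $g(0,L)=0$.

**Lemma 2.**

*(i) We have $J(b,L)^2\ge2L\|b\|_2^2$. Moreover, with absolute constants,*

$$
J(b,L)^2\asymp\sqrt L\,\|b\|_{4/3}^2+L\|b\|_2^2 .
$$

*(ii) If $L\max_j|b_j|^{4/3}=o(\sum_j|b_j|^{4/3})$, then $J(b,L)^2\sim2\sqrt L\,\|b\|_{4/3}^2$.*

*(iii) If $d=o(L)$, then $J(b,L)^2\sim2L\|b\|_2^2$.*

**Remark 1.** A coefficient of $h$ standard errors carries information $h^2/2$ when its sign is seen. For small $h$, it carries only about $h^4/4$ when its sign is hidden. The biases from omitted covariates add linearly in either case. The norm dual to $\ell_4$ is $\ell_{4/3}$.

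### 3.3 Two selection rules

Let $\hat b$ be the level-$w$ sample mean of the optional covariates minus their overall sample mean. Put $y_j=\sqrt{N_w}\,\hat\theta_j/\hat\sigma$ and $\tau=\{(L+\log N)/N\}^{1/4}$.

**Step 1.** If some $j\ge1$ has $\tau<|\hat\theta_j|\le3\tau$, select the full model and stop. Otherwise let $\tilde S=\{j\ge1:|\hat\theta_j|>3\tau\}$, and let $E$ be its complement in $\{1,\dots,d\}$.

**Step 2.** The rule $\hat S_{\rm blind}$ selects $\tilde S$ if

$$
\sum_{j\in E}f_{g_j}(|y_j|)\le L,\qquad g=g(\hat b_E,L). \tag{3}
$$

The rule $\hat S_{\rm signed}$ selects $\tilde S$ if

$$
\Big(\sum_{j\in E}\hat b_jy_j\Big)^2\le2L\|\hat b_E\|_2^2. \tag{4}
$$

If its check fails, each rule selects the full model.

Both rules need only $L$ and the data, and the first is sign-blind. Check (4) is a specification test in the manner of Hausman (1978).

## 4 Theoretical Properties

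**Theorem 1 (Lower bounds).** *Suppose that Assumptions 1 and 2 hold and that $\hat S$ has error exponent $L$. Let the $\hat\mu_S$ be any estimators of the form in Section 2.2.*

*(i) For every rule, $R(\hat S)\ge(1-o(1))\,2L\|b\|_2^2\,\sigma^2/(\pi_wN)$.*

*(ii) If the rule is sign-blind, then $R(\hat S)\ge(1-o(1))\,J(b,L)^2\sigma^2/(\pi_wN)$.*

*(iii) Suppose instead that the rule uses only the design and a statistic of an independent pilot sample of $n$ level-$w$ units, where $L(d+L)=O(n)$. If that statistic is unchanged by each reflection $X^{(j)}\mapsto c-X^{(j)}$ with $j\ge1$ and $c\in\mathbb R$, then $R(\hat S)\ge(1-o(1))\,J(b,L)^2\sigma^2/n$.*

Part (iii) covers ball and distance correlations borrowed from a pilot study, an option raised by Zhao and Yang (2021). The proof uses the misselection bound at only one parameter, where $X^{(0)}$ is the sole predictor of the outcome.

**Theorem 2 (Attainment).** *Under Assumptions 1–3, both rules of Section 3.3 have error exponent $L$, and*

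$$
R(\hat S_{\rm signed})\sim\frac{2L\|b\|_2^2\,\sigma^2}{\pi_wN},\qquad
R(\hat S_{\rm blind})\sim\frac{J(b,L)^2\sigma^2}{\pi_wN}.
$$

**Remark 2.** Suppose that the $|b_j|$ are equal and $L=o(d)$. Then $\|b\|_{4/3}^2=\sqrt d\,\|b\|_2^2$, so by Lemma 2(ii) the ratio of the two minimax risks is asymptotic to $\sqrt{d/L}$. For $d=\lfloor\sqrt N\rfloor$ and $L=\log N$, the signed rule has risk of order $N^{-1}\log N$. Every sign-blind rule with the same error exponent has risk of order at least $N^{-3/4}\sqrt{\log N}$.

## 5 An Example

By Lemma 2(iii), ignoring signs costs nothing to first order when $d$ is fixed. The particular weights in (1) are costly even then.

**Theorem 3 (The OABM with one optional covariate).** *Suppose that Assumptions 1 and 2 hold with $T=2$ and $d=1$. Let $a_{w'}-a_w$ be fixed with both coordinates at least $c_0$, where $w'$ is the other level. Use matching on the true scores, and let $\hat S$ minimize (1). Then, for some $c>0$ and all large $N$,*

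$$
\mathbb P_{\theta=(1,0)}\{\hat S\ne S(\theta)\}\ge cN^{-1/6},\qquad R(\hat S)\ge cN^{-5/6}.
$$

In this example, $\hat S_{\rm blind}$ with $L=\log N$ improves both quantities. It errs with probability at most $N^{-1+o(1)}$ and has risk $O(N^{-1}\log N)$. With $L=N^{1/6}$, it has risk $O(N^{-5/6})$ and errs with probability at most $\exp\{-(1-o(1))N^{1/6}\}$.

## 6 Discussion

In this model, Theorems 1 and 2 give the exact first-order tradeoff between reliable selection and worst-case estimation. A redesigned unsigned measure can improve on the OABM as far as $J(b,L)^2$ and no further. The remaining gain requires knowing whether the biases of the excluded covariates reinforce or cancel one another.

Three restrictions remain. First, the exact constants use normality and within-level independence. Correlation among the fitted coefficients could reveal some of their signs. Second, ball correlations are covered only when they come from a pilot sample. Third, although the lower bounds include matching on an estimated GPS, we verified Assumption 3 only for regression adjustment and for matching on the true GPS.

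# Supplementary Material

## S.1 Notation and Preliminary Lemmas

Positive constants $c,C$ may change from line to line. They depend only on the fixed quantities and on any indicated subscripts. Write

$$
m_g(h)=\mathbb Ef_g(h+Z),\qquad F_g(y)=\sum_jf_{g_j}(y_j).
$$

**Lemma 3.** *The function $\kappa$ is smooth, even and convex. It satisfies*

$$
\kappa(g)=g^4/4+O(g^6)\ \ (g\to0),\qquad g^2/2-\log2\le\kappa(g)\le g^2/2,\qquad \kappa(g)\asymp\min(g^4,g^2).
$$

*For $g\ge0$ and real $h$,*

$$
m_g(h)\ge\kappa(g)+\kappa'(g)(|h|-g), \tag{5}
$$

$$
\mathbb Ef_g'(h+Z)^2\le C\kappa(g)+2m_g(h). \tag{6}
$$

*Proof.* Smoothness and evenness are immediate. The expansion follows from $\log\cosh x=x^2/2-x^4/12+O(x^6)$. The lower bound follows from $\log\cosh x\ge x-\log2$, and the upper bound is the data processing inequality. Since $\kappa(g)>0$ for $g\ne0$, these facts give the stated order.

The function $m_g$ is even and convex. Gibbs' inequality gives $m_g(h)\le\kappa(h)$, with equality at $h=g$. Hence $\kappa=\sup_gm_g$ is convex and $m_g'(g)=\kappa'(g)$. The tangent inequality for $m_g$ at $g$ is (5).

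For (6), note that $m_g(h)\ge m_g(0)$. Also, $\log\cosh x\ge\max(0,x^2/2-x^4/12)$ gives

$$
0\le-m_g(0)\le\min(g^4/4,g^2/2)\le C\kappa(g).
$$

It therefore suffices to bound the left side of (6) by $C\kappa(g)+2\{m_g(h)-m_g(0)\}$. For $g\ge1$, use $f_g'^2\le g^2\le C\kappa(g)$. For $g<1$, the inequality $\tanh^2x\le2\log\cosh x$ gives

$$
\mathbb Ef_g'(h+Z)^2\le g^4+2g^2m_g(h)\le g^4+2\{m_g(h)-m_g(0)\}.\qquad\square
$$

Separating the coordinates with $|h_j|\le1$ from the others shows that

$$
K(h)\le L\quad\Longrightarrow\quad\|h\|_2^2\le C(\sqrt{dL}+L). \tag{7}
$$

**Lemma 4 (Testing without signs).** *Fix $\eta\in(0,1)$, and let $\mathbb P_h$ denote the law $y\sim\mathcal N(h,I_d)$.*

*(i) Let $\varphi\in[0,1]$ be a function of $|y_1|,\dots,|y_d|$ with $\mathbb E_0\varphi\le e^{-(1-\eta/2)L}$. If $K(h)\le(1-\eta)L$, then $\mathbb E_h\varphi\le C_\eta/L$.*

*(ii) Let $b$ be any nonzero vector and let $g=g(b,L)$. Then $\mathbb P_0(F_g>L)\le e^{-L}$. If $|b^{\mathrm T}h|=xJ(b,L)$ with $x\ge1+\eta$, then $\mathbb P_h(F_g\le L)\le e^{-c_\eta xL}$.*

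*Proof.* (i) The likelihood ratio of the absolute values is $e^{F_h}$. Under $\mathbb P_h$, the statistic $F_h$ has mean $K(h)$. Its variance is at most $CL$, by (6) and the Gaussian Poincaré inequality $\operatorname{var}F\le\mathbb E\|\nabla F\|_2^2$. Chebyshev's inequality now gives

$$
\mathbb E_h\varphi\le\mathbb P_h\{F_h>(1-3\eta/4)L\}+e^{(1-3\eta/4)L}\mathbb E_0\varphi\le C_\eta/L.
$$

(ii) The first claim follows from $\mathbb E_0e^{F_g}=1$. For the second, the Lagrange conditions for (2) give $K(g)=L$ and $\kappa'(g_j)=\lambda|b_j|$ for some $\lambda>0$. By convexity, $\lambda J=\sum_jg_j\kappa'(g_j)\ge L$. Hence (5) yields

$$
m:=\mathbb E_hF_g\ge L+\lambda\Big(\sum_j|b_jh_j|-J\Big)\ge xL.
$$

By (6), $\mathbb E_h\|\nabla F_g\|_2^2\le Cm$.

We finish with a standard lower-tail argument for convex functions (see Bobkov and Götze, 1999). Let $A=\{F_g\le L\}$, which we may assume has positive probability. Talagrand's (1996) transportation inequality gives a coupling of $y\sim\mathbb P_h$ and $y'\sim\mathbb P_h(\cdot\mid A)$ with $\mathbb E\|y-y'\|_2^2\le2\log\{1/\mathbb P_h(A)\}$. Since $F_g$ is convex,

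$$
m-L\le\mathbb E\,\nabla F_g(y)^{\mathrm T}(y-y')\le\big[2Cm\log\{1/\mathbb P_h(A)\}\big]^{1/2}.
$$

As $m-L\ge m\eta/(1+\eta)$, we obtain $\mathbb P_h(A)\le e^{-c_\eta m}\le e^{-c_\eta xL}$. $\square$

**Lemma 5 (Change of covariance).** *Let $q>1$, $P=\mathcal N(h,\Sigma)$ and $Q=\mathcal N(h,I)$. There are constants $c_q,C_q$ such that, if $\|\Sigma-I\|_{\rm op}\le c_q$ and $0\le\varphi\le1$, then*

$$
\mathbb E_P\varphi\le\exp(C_q\|\Sigma-I\|_F^2)\,(\mathbb E_Q\varphi)^{1-1/q}.
$$

*The same holds with $P$ and $Q$ exchanged.*

*Proof.* Apply Hölder's inequality. The $q$th moment of either likelihood ratio factors over the eigenvalues $\lambda$ of $\Sigma$. The logarithm of each factor is smooth near $\lambda=1$, nonnegative, and zero at $1$. It is therefore at most $C_q(\lambda-1)^2$. $\square$

**The regression experiment.** Let $\mathcal A$ be the $\sigma$-field generated by the design and the residuals, whose joint law does not depend on $(\alpha,\theta)$. Let $G$ be the centered Gram matrix at level $w$. Then

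$$
\hat\theta\mid\mathcal A\sim\mathcal N(\theta,\sigma^2G^{-1}).
$$

For $1\le\Lambda=o(N)$, let $\mathcal E(\Lambda)\in\mathcal A$ be the event that

$$
\Big|\frac{N_w}{\pi_wN}-1\Big|+\Big|\frac{\hat\sigma}{\sigma}-1\Big|+\Big\|\frac G{\pi_wN}-I\Big\|_{\rm op}+\|\hat b-b\|_2\le C\sqrt{\frac{d+\Lambda}N}.
$$

For a suitable $C$, standard binomial, chi-squared and Wishart tail bounds give $\mathbb P\{\mathcal E(\Lambda)^c\}\le e^{-\Lambda}$ (Vershynin, 2018, Chapters 2–4).

Put $\nu=\sqrt{\pi_wN}/\sigma$ and $\hat\nu=\sqrt{N_w}/\hat\sigma$. On $\mathcal E(\Lambda)$, the conditional covariance $\Sigma$ of either $\nu\hat\theta$ or $\hat\nu\hat\theta$ satisfies

$$
\|\Sigma-I\|_{\rm op}=o(1),\qquad\|\Sigma-I\|_F^2\le Cd(d+\Lambda)/N. \tag{8}
$$

## S.2 Proofs

### Proof of Lemma 1

For regression adjustment, the conditional mean of the error given the design is $\theta^{\mathrm T}(\bar X-\mathbb EX)$, whose second moment is $O(1/N)$. On $\mathcal E(\log N)$, the conditional variance is at most $C(1+\|\bar X_w-\bar X\|_2^2)/N$, where $\bar X_w$ is the level-$w$ mean. This bound uses only the design conditions in $\mathcal E(\log N)$, which fail with probability at most $1/N$. Taking expectations proves the first claim.

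For matching, translate so that $a_w=0$, and retain only the coordinates in $\{0\}\cup S$. The log odds against level $w$ are

$$
t(x)=\log\sum_{v\ne w}(\pi_v/\pi_w)\exp(a_v^{\mathrm T}x-\|a_v\|_2^2/2).
$$

They satisfy $\partial_0t\ge c_0$ and $|t(0)|+\|\nabla t\|_2+|\partial_0^2t|\le C$. Put $M(t)=\mathbb E\{\theta^{\mathrm T}X\mid t(X)=t\}$. By the balancing property, conditioning also on $D=1$ does not change $M$.

**Part 1: (Regularity of $M$)** After a rotation of the optional coordinates, $t(x)$ and $\theta^{\mathrm T}x$ depend only on $x_0$ and a vector $x'$ of dimension at most $T$. Solve for $x_0=\psi(t,x')$. Then

$$
|\psi|\le C(1+|t|+\|x'\|_2),\qquad c\le\psi_t\le C,\qquad|\psi_{tt}|\le C.
$$

Given $t$ and $D=1$, the density of $x'$ is proportional to $\psi_t\exp(-\|x'\|_2^2/2-\psi^2/2)$. Integrating over the unit ball shows that the normalizing constant is at least $ce^{-Ct^2}$. Thus $\mathbb E(e^{\|x'\|_2^2/4}\mid t)\le Ce^{Ct^2}$, and Jensen's inequality gives $\mathbb E(\|x'\|_2^2\mid t)\le C(1+t^2)$.

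Differentiation under the integral gives

$$
M'(t)=\theta_0\mathbb E(\psi_t\mid t)+\operatorname{cov}(\theta^{\mathrm T}X,\ \psi_{tt}/\psi_t-\psi\psi_t\mid t).
$$

Consequently $|M'(t)|+\operatorname{var}(Y\mid t,D=1)\le C(1+t^2)$.

**Part 2: (Error decomposition)** With $t_i=t(X_i)$ and $m(i)$ the match of unit $i$, decompose the error as in Abadie and Imbens (2016):

$$
\hat\mu_S-\mu=\frac1N\sum_i\{M(t_i)-\mathbb EM\}+\frac1N\sum_iD_ik_i\{Y_i-\alpha-M(t_i)\}+\frac1N\sum_i\{M(t_{m(i)})-M(t_i)\}.
$$

The first term has variance $O(1/N)$.

For the second term, condition on the $D_i$ and discard the exponentially unlikely event $N_w<\pi_wN/2$. Transform each $t_i$ by the level-$w$ distribution function to obtain $U_i$. The $U_i$ are uniform at level $w$. For the remaining units they have a density $r$ proportional to $e^t$, and $\|r\|_{L^4}\le C$.

For a level-$w$ unit, let $I_i$ be the interval between its two level-$w$ neighbors, using $0$ and $1$ at the ends. Given the level-$w$ scores, $k_i-1$ is dominated by a binomial variable with mean at most $N|I_i|r^*(U_i)$, where $r^*$ is the Hardy–Littlewood maximal function of $r$. Since $\mathbb E\{(N|I_i|)^4\mid U_i\}\le C$ and $\|r^*\|_{L^4}\le C\|r\|_{L^4}$, we have $\mathbb Ek_i^4\le C$. Given all $(t_i,D_i)$, the summands of the second term are independent and centered. Part 1 and Cauchy–Schwarz then bound its second moment by $C/N$.

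For the third term, $\max_i|t_i|\le C\sqrt{\log N}$ outside an event of probability $O(1/N)$. In that case all scores exceed $N^{-1/8}$ for large $N$. Given the scores, the $D_i$ are independent Bernoulli variables. Hence, outside a further event of probability $O(1/N)$, no run of units with $D_i=0$ in score order is longer than $N^{1/4}$. The third term is then bounded in absolute value by

$$
N^{-3/4}\int_{|t|\le C\sqrt{\log N}}|M'(t)|\,dt=o(N^{-1/2}).
$$

The discarded events contribute $O(1/N)$ to the capped loss. $\square$

### Proof of Lemma 2

(i) By Lemma 3, the feasible set in (2) contains the $\ell_2$ ball of radius $\sqrt{2L}$ and an $\ell_4$ ball of radius $cL^{1/4}$. Conversely, split a feasible $h$ according to whether $|h_j|\le1$. The two pieces have $\ell_4$ norm at most $CL^{1/4}$ and $\ell_2$ norm at most $C\sqrt L$, respectively. Hölder's inequality completes the argument.

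(ii) The maximum of $b^{\mathrm T}h$ subject to $\sum_jh_j^4\le4L$ is $(4L)^{1/4}\|b\|_{4/3}$. The maximizer has $h_j^4=4L|b_j|^{4/3}/\sum_k|b_k|^{4/3}$, which tends to zero uniformly. After scaling by $1-o(1)$, it is therefore feasible in (2).

For the reverse bound, fix a small $u>0$ and a feasible $h$. The coordinates with $|h_j|\le u$ contribute at most $\{1+O(u^2)\}(4L)^{1/4}\|b\|_{4/3}$. For the others, convexity gives $|h_j|\le u\kappa(h_j)/\kappa(u)$. They contribute at most $C_uL\max_j|b_j|=o(L^{1/4}\|b\|_{4/3})$. Now let $u\to0$.

(iii) Every feasible $h$ has $\|h\|_2^2\le2L+2d\log2$. Combine this with (i). $\square$

### Proof of Theorem 1

Fix $\eta\in(0,1)$ and set $\alpha=0$. Let $\theta^\circ=(1,0)$ and $\theta^\pm=(1,\pm u)$, where $u\in\mathbb R^d$ will be chosen with $\|u\|_2\to0$. By hypothesis,

$$
\mathbb P_{\theta^\circ}(\hat S\ne\emptyset)\le e^{-(1-o(1))L}.
$$

By Markov's inequality, any conditional version of this probability is at most $e^{-(1-\eta/4)L}$ with $\mathbb P_{\theta^\circ}$-probability tending to one. We regard $\{\hat S\ne\emptyset\}$ as the rejection region of a test.

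**Part 1: (Reduction to testing)** We claim that

$$
\mathbb P_{\theta^\pm}(\hat S\ne\emptyset)\to0\quad\Longrightarrow\quad R(\hat S)\ge(1-o(1))(b^{\mathrm T}u)^2. \tag{9}
$$

At level $w$, the variable $\sum_{j\ge1}u_j(X^{(j)}-a_{w,j})$ is symmetric and independent of $X^{(0)}$. Hence $\hat\mu_\emptyset$ has the same law under $\theta^+$ and $\theta^-$. The two targets are $-b_0\mp\Delta$, where $\Delta=b^{\mathrm T}u\to0$.

The loss $\ell(x)=\min(x^2,2\Delta^2)$ is eventually at most the capped loss. It satisfies $\ell(x-\Delta)+\ell(x+\Delta)\ge2\Delta^2$ for every $x$. Adding the two risks gives

$$
2R(\hat S)\ge2\Delta^2\{1-\mathbb P_{\theta^+}(\hat S\ne\emptyset)-\mathbb P_{\theta^-}(\hat S\ne\emptyset)\},
$$

which proves (9).

**Part 2: (Arbitrary rules)** Take $u=\nu^{-1}\sqrt{2(1-\eta)L}\;b/\|b\|_2$. Given the design, testing $\theta^\circ$ against either $\theta^\pm$ is a Gaussian shift problem. The squared standardized shift is

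$$
2(1-\eta)L\,\chi^2_{N_w}/(\pi_wN)=2(1-\eta)L\{1+o_p(1)\}.
$$

At level $e^{-(1-\eta/4)L}$, the Neyman–Pearson critical value is asymptotic to $\sqrt{2(1-\eta/4)L}$. The power therefore tends to zero. Apply (9) and let $\eta\to0$ to obtain (i).

**Part 3: (Sign-blind rules)** Let $h$ be $1-\eta$ times a maximizer in (2), and put $u=h/\nu$. Convexity gives $K(h)\le(1-\eta)L$, and (7) gives $\|u\|_2\to0$.

Condition on $\mathcal A$. With probability tending to one, $\mathcal E(\log N)$ holds and the conditional level is at most $e^{-(1-\eta/4)L}$. This probability is the same under $\theta^\circ$ and $\theta^\pm$. On that event, (8) and $d^2\le N$ give $\|\Sigma-I\|_F=O(1)$.

Replace the covariance of $\nu\hat\theta$ by $I$. By Lemma 5 with a large fixed $q$, the level is then at most $e^{-(1-\eta/2)L}$ for large $N$. Coordinate $0$ is now independent of the others and has the same law under all three parameters, so it can be integrated out. Lemma 4(i) bounds the power by $C_\eta/L$. Lemma 5 with $q=2$ restores the true covariance and gives power $O(L^{-1/2})$.

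Thus (9) applies with $b^{\mathrm T}u=(1-\eta)J(b,L)/\nu$. Letting $\eta\to0$ proves (ii).

**Part 4: (Pilot statistics)** Take $h$ as in Part 3, and put $z=h/\sqrt n$ and $u=\sigma z$. By (7), $n\|z\|_2^4=O(1)$, so $\|u\|_2\to0$. For a pilot unit, let $\tilde X$ be the optional covariates centered at their level-$w$ means, and let $\tilde Y=(Y-X^{(0)}+a_{w,0})/\sigma$. Under $\theta^+$, the pair $(\tilde X,\tilde Y)$ is centered Gaussian and independent of $X^{(0)}$.

Compare its law with the law $Q_z$ under which $\tilde Y\sim\mathcal N(0,1)$ and $\tilde X\mid\tilde Y\sim\mathcal N(z\tilde Y,I)$. The two covariance matrices are

$$
\begin{pmatrix}I&z\\z^{\mathrm T}&1+\|z\|_2^2\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}I+zz^{\mathrm T}&z\\z^{\mathrm T}&1\end{pmatrix}.
$$

For $n$ units, their squared Frobenius distance is $2n\|z\|_2^4=O(1)$. By Lemma 5 after whitening, it suffices to show that the power under $Q_z$ tends to zero. Note that $Q_0$ is the law under $\theta^\circ$.

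By reflection invariance, this power is unchanged if the coordinates of $z$ receive independent random signs. Condition on the design, the pilot values of $X^{(0)}$, and the vector $\tilde{\mathbf Y}$ of pilot values of $\tilde Y$. Their joint law is the same under $Q_z$ and $Q_0$. The likelihood ratio of the sign mixture against $Q_0$ is $\exp F_{h'}(y')$, where

$$
h'=z\|\tilde{\mathbf Y}\|_2,\qquad y'_j=\sum_{i\le n}\tilde X_i^{(j)}\tilde Y_i/\|\tilde{\mathbf Y}\|_2.
$$

Under $Q_0$ we have $y'\sim\mathcal N(0,I)$. By sufficiency, the test can be replaced by a function of the $|y'_j|$ with the same level and power. Since $\|\tilde{\mathbf Y}\|_2/\sqrt n\to1$, we have $K(h')\le(1-\eta/2)L$ with probability tending to one. Lemma 4(i), with $\eta/2$ in place of $\eta$, shows that the power vanishes. The same argument applies to $\theta^-$. Apply (9) and let $\eta\to0$ to obtain (iii). $\square$

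### Proof of Theorem 2

By Theorem 1, it suffices to prove the error exponents and the upper bounds on risk. All estimates below are uniform in $(\alpha,\theta)$. Put $\Lambda=L+\log N$, $\mathcal E=\mathcal E(\Lambda)$, and

$$
\mathcal G=\mathcal E\cap\Big\{\max_{j\ge1}|\hat\theta_j-\theta_j|<\tau\Big\}.
$$

For large $N$,

$$
\mathbb P(\mathcal G^c)\le e^{-\Lambda}+2de^{-c\sqrt{N\Lambda}}\le2e^{-\Lambda}.
$$

Given $\mathcal A$, we have $y\sim\mathcal N(h,\Sigma)$ with $h=\hat\nu\theta$. On $\mathcal E$, (8) gives $\|\Sigma-I\|_F^2=o(L)$.

**Part 1: (Two possible outputs)** Define the nonrandom set $S_\theta=\{j\ge1:|\theta_j|>2\tau\}$, and now let $E$ denote its complement. On $\mathcal G$, if Step 1 does not stop, then $\tilde S=S_\theta$. Let $A$ be the event that the relevant check, (3) or (4), holds for this nonrandom $E$. On $\mathcal G$, either the full model is selected, or $S_\theta$ is selected and $A$ occurs.

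**Part 2: (Error exponent)** For $\theta\in\Theta_0$ and large $N$, we have $S_\theta=S(\theta)$ and $h_E=0$. On $\mathcal G$, Step 1 does not stop.

The vector $g$ in (3) is $\mathcal A$-measurable. On $\mathcal E$, Lemmas 4(ii) and 5 therefore give

$$
\mathbb P(A^c\mid\mathcal A)\le\exp\{-(1-1/q)L+o(L)\}
$$

for every fixed $q$. For (4), the normal tail bound gives $2\exp(-L/\|\Sigma\|_{\rm op})$. Both rules thus have error exponent $L$.

**Part 3: (Reduction to omitted-variable bias)** Put $\beta=b_E^{\mathrm T}\theta_E$ and $\hat\beta=\hat b_E^{\mathrm T}\theta_E$. The data used by $\hat\mu_{S_\theta}$ have the same law as in the model with $\theta_E$ set to zero and error variance $\sigma^2+\|\theta_E\|_2^2$. The target in that model is $\mu+\beta$. Assumption 3 gives

$$
\mathbb E\min\{(\hat\mu_{S_\theta}-\mu-\beta)^2,1\}\le C/N.
$$

The full-model estimator also has risk at most $C/N$. Since $\theta_E$ is nonrandom and bounded, $\mathbb E\{(\hat\beta-\beta)^21_{\mathcal E}\}\le C/N$. By Part 1 and Minkowski's inequality,

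$$
R(\hat S)^{1/2}\le CN^{-1/2}+\sup_\theta\{\mathbb E(\hat\beta^21_{A\cap\mathcal E})\}^{1/2}. \tag{10}
$$

The first term is negligible, because $J(b,L)^2\ge2L\|b\|_2^2\to\infty$.

**Part 4: (Bias on acceptance)** For the signed rule, on $A$,

$$
\hat\nu|\hat\beta|\le\sqrt{2L}\,\|\hat b\|_2+|\hat b_E^{\mathrm T}(y-h)_E|.
$$

On $\mathcal E$, the last term has bounded conditional second moment, $\hat\nu\sim\nu$, and $\|\hat b\|_2\sim\|b\|_2$. Substitution in (10) proves the first risk bound.

For the sign-blind rule, assume $\hat b_E\ne0$, since otherwise $\hat\beta=0$. Write $\hat\nu|\hat\beta|=xJ(\hat b_E,L)$, where $x$ is $\mathcal A$-measurable. Fix $\eta\in(0,1)$. If $x\ge1+\eta$, then Lemma 4(ii) and Lemma 5 with $q=2$ give, on $\mathcal E$,

$$
x^2\,\mathbb P(A\mid\mathcal A)\le x^2\exp\{o(L)-c_\eta xL/2\}=o(1),
$$

uniformly in such $x$. Since $J(\hat b_E,L)\le J(\hat b,L)$, it follows for all $x$ and large $N$ that

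$$
\mathbb E(\hat\beta^21_A\mid\mathcal A)\le(1+\eta)^2J(\hat b,L)^2/\hat\nu^2\quad\text{on }\mathcal E.
$$

Finally, by (7), on $\mathcal E$,

$$
|J(\hat b,L)-J(b,L)|^2\le C\,\frac{d+\Lambda}N(\sqrt{dL}+L)=o(L),
$$

where we used $d\le\sqrt N$ and $L=o(N)$. Hence $J(\hat b,L)\sim J(b,L)$. Substitute in (10) and let $\eta\to0$. $\square$

### Proof of Theorem 3

Write $F=\{1\}$ for the full model and $a=a_{w'}-a_w$. Apply Lemma 1 with a covariate in place of the outcome. Each of

$$
B_0^F,\qquad B_1^F,\qquad B_0^\emptyset,\qquad B_1^\emptyset-b_1
$$

then has capped second moment $O(1/N)$. For the last one, $X^{(1)}-a_{w,1}$ plays the role of the error at level $w$.

Let $v$ be a unit vector orthogonal to $a$. Its coordinate $v_1$ is nonzero because $a_0\neq0$. The variable $v^{\mathrm T}X$ is normal and independent of $(a^{\mathrm T}X,W)$, and the full-model matching depends only on the latter pair. Given all these pairs, $\sqrt NB_1^F$ is therefore normal with variance

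$$
v_1^2N^{-1}\sum_i(D_ik_i-1)^2\ge v_1^2(1-N_w/N).
$$

Its conditional mean and variance are bounded in probability, because $\sqrt NB_1^F$ is. Thus, for large $N$ and uniformly in $0<x\le1$,

$$
cx\le\mathbb P(\sqrt N|B_1^F|\le x)\le Cx+o(1). \tag{11}
$$

**Part 1: (Inclusion of an instrument)** Let $\theta=(1,0)$. Consider the design event on which

$$
\sqrt N|B_1^F|\le\tfrac14|b_1|N^{-1/6},\qquad|B_0^F|\le N^{-1/3},\qquad|B_1^\emptyset|\ge\tfrac12|b_1|,\qquad\Big\|\frac G{\pi_wN}-I\Big\|_{\rm op}\le\tfrac12.
$$

By (11) and Markov's inequality, it has probability at least $cN^{-1/6}-O(N^{-1/3})$. Given such a design, the event $\{|\hat\theta_1|\ge N^{-1/2},\ |\hat\theta_0|\ge1/2\}$ has probability bounded away from zero. On both events, for large $N$,

$$
\mathtt{OABM}(F)\le2N^{-1/3}+\tfrac14|b_1|N^{-1/6}<\tfrac12|b_1|N^{-1/6}\le\mathtt{OABM}(\emptyset).
$$

This proves the first claim.

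**Part 2: (Exclusion of a weak confounder)** Let $\theta=(1,xN^{-5/12})$ for a small fixed $x>0$. Then $\hat\theta_1/\theta_1\to1$ in probability, so

$$
N^{1/12}\mathtt{OABM}(\emptyset)=x|b_1|+o_p(1),\qquad N^{1/12}\mathtt{OABM}(F)=\sqrt N|B_1^F|/x+o_p(1).
$$

By (11), the smaller model is selected with probability at least $1/2$ if $x$ is small enough and $N$ is large. By the reduction in Part 3 of the preceding proof, its error is $xb_1N^{-5/12}+O_p(N^{-1/2})$. Hence $R(\hat S)\ge cN^{-5/6}$.

Standardizing the covariates first, as Zhao and Yang do, multiplies the terms of (1) by factors that are bounded above and below outside an exponentially unlikely event. This changes only the constants. $\square$

## References

Abadie, A. and Imbens, G. W. (2016). Matching on the estimated propensity score. *Econometrica* 84.

Armstrong, T. B., Kline, P. and Sun, L. (2025). Adapting to misspecification. *Econometrica* 93.

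Armstrong, T. B., Kolesár, M. and Kwon, S. (2020). Bias-aware inference in regularized regression models. arXiv:2012.14823, revised 2026.

Belloni, A., Chernozhukov, V. and Hansen, C. (2014). Inference on treatment effects after selection among high-dimensional controls. *Review of Economic Studies* 81.

Bobkov, S. G. and Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *Journal of Functional Analysis* 163.

Brookhart, M. A. et al. (2006). Variable selection for propensity score models. *American Journal of Epidemiology* 163.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics* 24.

Caruana, E., Chevret, S., Resche-Rigon, M. and Pirracchio, R. (2015). A new weighted balance measure helped to select the variables to be included in a propensity score model. *Journal of Clinical Epidemiology* 68.

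Hausman, J. A. (1978). Specification tests in econometrics. *Econometrica* 46.

Imbens, G. W. (2000). The role of the propensity score in estimating dose-response functions. *Biometrika* 87.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Leeb, H. and Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *Journal of Econometrics* 142.

Moosavi, N., Häggström, J. and de Luna, X. (2023). The costs and benefits of uniformly valid causal inference with high-dimensional nuisance parameters. *Statistical Science* 38.

Rosenbaum, P. R. and Rubin, D. B. (1983). The central role of the propensity score in observational studies for causal effects. *Biometrika* 70.

Rotnitzky, A. and Smucler, E. (2020). Efficient adjustment sets for population average causal treatment effect estimation in graphical models. *Journal of Machine Learning Research* 21.

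Rubin, D. B. and Thomas, N. (1992). Characterizing the effect of matching using linear propensity score methods with normal distributions. *Biometrika* 79.

Shortreed, S. M. and Ertefaie, A. (2017). Outcome-adaptive lasso: variable selection for causal inference. *Biometrics* 73.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis* 6.

Tang, D., Kong, D., Pan, W. and Wang, L. (2023). Ultra-high dimensional variable selection for doubly robust causal inference. *Biometrics* 79.

Valiant, G. and Valiant, P. (2017). An automatic inequality prover and instance optimal identity testing. *SIAM Journal on Computing* 46.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yang, S., Imbens, G. W., Cui, Z., Faries, D. E. and Kadziola, Z. (2016). Propensity score matching and subclassification in observational studies with multi-level treatments. *Biometrics* 72.

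Yang, Y. (2005). Can the strengths of AIC and BIC be shared? *Biometrika* 92.

Zhao, H. and Yang, S. (2021). Outcome-adjusted balance measure for generalized propensity score model selection. arXiv:2107.12487.
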